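# On Private and Robust Bandits with Blind Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private heavy-tailed bandits with Huber contamination, the minimax regret contains a term $T\alpha^{1-1/k}$ that is linear in the horizon. The lower bound behind this term lets the outliers depend on the arm that was pulled. We ask what happens when the source of the outliers cannot see the arm. The linear term then disappears: for every contamination level $\alpha<1$, the minimax regret grows as $T^{(k+1)/(2k)}$, even against unbounded, adaptively chosen outliers. We determine it up to constant factors jointly in the horizon, the number of arms, the privacy budget, the contamination level and the range of the means. We do the same when the outlier laws of different arms are within total variation $\eta$, where the breakdown point is exactly $\max\{1/2,\,1/(1+2\eta)\}$. Finally, for bounded raw moments and $\alpha\le 1/2$, we find the minimax regret for each individual outlier law and attain it without knowing that law.

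## 1 Introduction

Rewards in a multi-armed bandit (MAB) are often sensitive, heavy-tailed and partly spurious. Wu, Zhou, Tao and Wang [WZTW23] treat these three features together. In their model, the learner is $\epsilon$-differentially private (DP) and the true rewards have a bounded $k$-th moment. With probability $\alpha$, a reward of arm $a$ is replaced by a draw from an arbitrary law $G_a$. For $K$ arms and $T$ rounds, they prove the regret lower bound

$$\Omega\Big(\sqrt{KT}+(K/\epsilon)^{1-1/k}T^{1/k}+T\alpha^{1-1/k}\Big)$$

and nearly match it. The last term says that learning stops at accuracy $\alpha^{1-1/k}$.

That term is proved by tailoring $G_a$ to each arm. The experiments of the same paper, however, draw the outliers of all arms from one Gaussian. A common law is natural for logging errors, for bots that ignore the page they are shown, and for false reports in a blinded trial. It shifts every arm equally, so one may hope that it cancels. But it need not have a mean, and it may change over time or produce most of the data. The truncation used to control it also distorts the heavy-tailed true rewards. This leads to our question:

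> *How much of the price of contamination remains if the outliers cannot depend on the current action?*

**Our contributions.** We measure the dependence on the action by a *leakage* $\eta\in[0,1]$, which bounds the total variation distance between the outlier laws of two arms. We call the case $\eta=0$ *blind*. The model of [WZTW23] has $\eta=1$.

**(i)** For bounded central moments, we determine the minimax regret up to constant factors (Theorems 1 and 7). For example, if $\alpha\le 1/4$, the means are $O(1)$ and $T\ge 4K/\epsilon$, it is

$$\Theta\left(\sqrt{KT}+T\Big(\frac{K}{\epsilon T}+\sqrt{\frac{\alpha K}{T}}+\alpha\eta\Big)^{1-1/k}\right).$$

Blind contamination therefore has a sublinear cost, but the cost exceeds $\sqrt T$. With finite variance it is of order $T^{3/4}$.

**(ii)** We show that the breakdown point is exactly $\max\{1/2,1/(1+2\eta)\}$. In the blind case every $\alpha<1$ can be tolerated, and our bounds remain tight as $\alpha\to1$. The algorithm satisfies pure DP and needs no bound on the means.

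**(iii)** For bounded raw moments and $\alpha\le1/2$, we characterize the minimax regret for *every* fixed common outlier law $G$ through its truncated second moment (Theorems 2 and 5). One algorithm, knowing neither $G$ nor $\alpha$, is within a constant factor of the best algorithm that knows both.

All proofs are in the Appendix.

## 2 Related Work

**Robust MABs.** Heavy-tailed bandits were studied in [BCL13]. Work on a contaminated fraction of the rewards [KPK19, NT20, BMM22, AMBM24] allows the outliers to depend on the arm. Sufficiently close arms then cannot be ordered, and the worst-case regret is linear. Bounds in terms of a total corruption budget [LMP18, GKT19] are also linear when a constant fraction of the rounds is corrupted.

**Private MABs.** Batching with fresh data is the standard route to central DP [SS19, AB22], and [TWZW22] extends it to heavy tails. The recent best-of-both-worlds algorithm of [CZWT26] assumes bounded losses. The closest work to ours is [WZTW23], whose moment classes, privacy definition and regret we adopt. Its guarantees retain the linear term under blind contamination, and its central-moment result (in the February 2023 version) requires $\alpha<0.133$ and a known range for the means.

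**Oblivious outliers.** It is known that *additive* outliers independent of the covariates permit consistent regression [SBRJ19, dNS21]. Randomizing the action also cancels a *bounded additive* confounder in bandits [GTMK17, KWS18], and we borrow this idea. Our outliers are unbounded and replace the reward, and our arms may have different, asymmetric noise laws. The regression analogue of blind replacement is recorded as Model 4 in [DGKPX26], whose authors note that they know of no earlier study of it. Their focus is covariate-dependent contamination. We know of no earlier minimax rates for bandits with blind or partially blind Huber contamination, even without privacy.

## 3 Preliminary

Throughout, $K\ge2$, $k\ge2$, $D\ge1$, $\epsilon\in(0,1]$, $\alpha\in[0,1)$ and $\beta:=1-\alpha$. We write $Pf=\int f\,dP$, and $\delta_x$ is the point mass at $x$.

### 3.1 Private MABs with Blind Contamination

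**Definition 1 (Moment classes).** The class $\mathcal P_k$ consists of the laws with $\mathbb E|X|^k\le1$. The class $\mathcal P_k^c$ consists of the laws with mean $\mu\in[-D,D]$ and $\mathbb E|X-\mu|^k\le1$.

**Definition 2 (Contamination with leakage $\eta$).** Arm $a$ has a fixed inlier law $P_a$ with mean $\mu_a$. Before round $t$, an adversary who knows the algorithm, the inlier laws and the entire past chooses laws $G_{t,1},\dots,G_{t,K}$ on $\mathbb R$ such that

$$\mathrm{TV}(G_{t,a},G_{t,b})\le\eta\quad\text{for all }a,b.$$

The learner then chooses $a_t$, possibly with fresh randomness, and observes $x_t\sim\beta P_{a_t}+\alpha G_{t,a_t}$.

**Definition 3 (Differential privacy).** Let $\pi(\mathbf a\mid\mathbf x)$ be the probability that algorithm $\pi$ plays $\mathbf a\in[K]^T$ when it is fed the rewards $\mathbf x\in\mathbb R^T$. The algorithm is $\epsilon$-DP if $\pi(\mathbf a\mid\mathbf x)\le e^\epsilon\pi(\mathbf a\mid\mathbf x')$ for all $\mathbf a$ and all $\mathbf x,\mathbf x'$ that differ in one coordinate.

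### 3.2 Regrets

Let $\Delta_a=\max_b\mu_b-\mu_a$ and $\Delta_{\max}=\max_a\Delta_a$. The *clean regret* is $\mathbb E\sum_{t\le T}\Delta_{a_t}$.

**Definition 4 (Minimax regrets).** We consider the infimum, over $\epsilon$-DP algorithms, of two worst-case clean regrets.

- For $\mathcal R^c(\alpha,\eta)$, the worst case is over inlier laws in $\mathcal P_k^c$ and all adversaries with leakage $\eta$.
- For $\mathcal R^{\rm raw}(\alpha,G)$, the worst case is over inlier laws in $\mathcal P_k$, and $G_{t,a}=G$ for all $t,a$. The algorithm may depend on $\alpha$ and $G$.

Constants in our lower bounds are absolute. Constants in our upper bounds depend only on $k$ unless stated otherwise.

## 4 Lower Bound

Define

$$\rho=\frac{\alpha\eta}{\beta},\qquad n_0=\frac1{\beta^2}+\frac1{\beta\epsilon},\qquad q(n)=\frac1{\beta\epsilon n}+\frac1\beta\sqrt{\frac\alpha n}+\rho,\qquad \alpha^*(\eta)=\max\Big\{\frac12,\frac1{1+2\eta}\Big\}.$$

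**Theorem 1.**

(a) If $\alpha<\alpha^*(\eta)$ and $T\ge Kn_0$, then

$$\mathcal R^c(\alpha,\eta)=\Omega\left(\sqrt{\frac{KT}{\beta}}+T\,q(T/K)^{1-1/k}+DKn_0\log\Big(1+\frac{T}{Kn_0}\Big)\right).\tag{1}$$

(b) If $\alpha\ge\alpha^*(\eta)$ or $T\le Kn_0$, then $\mathcal R^c(\alpha,\eta)=\Theta(DT)$.

The three summands of $q$ correspond to three ways of hiding a rare large reward. Privacy limits its influence on the learner. Blind outliers placed at the same value hide it in their sampling noise. Leakage lets the adversary cancel it outright. Only the last effect persists as $T$ grows. In case (b), no algorithm improves on the trivial bound $2DT$ by more than a constant factor.

**Remark 1.** The middle summand of $q(T/K)$ dominates the first when $\epsilon\ge\sqrt{K/(\alpha T)}$, and it dominates the third when $\eta\le\sqrt{K/(\alpha T)}$. The resulting accuracy $n^{-(k-1)/(2k)}$ has the same exponent as *locally* private mean estimation [DJW18], although here it has nothing to do with privacy.

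The hardest blind law in Theorem 1 depends on $T$. For a given law $G$, put $V_G(M)=\int_{|x|\le M}x^2\,dG$ and

$$r_G(n)=\inf_{M>0}\left\{M^{1-k}+\frac{M}{\epsilon n}+\sqrt{\frac{1+\alpha V_G(M)}{n}}\right\}.$$

**Theorem 2.** For every law $G$, every $\alpha\le1/2$ and every $T\ge Kn_0$,

$$\mathcal R^{\rm raw}(\alpha,G)=\Omega\big(T\,r_G(T/K)\big).$$

The next two sections match both theorems.

## 5 Our Approach: A Meta-Algorithm

The algorithm of [WZTW23] estimates each mean separately. Even under blind contamination, the individual means cannot be identified, although their differences can. We therefore use a *private and robust comparison* as the sub-routine.

**Definition 5 (PRC).** A call $\mathtt{PRC}_n(a,b)$ lasts $n$ rounds. In its $i$-th round it draws a fresh uniform sign $s_i$, plays $a$ if $s_i=1$ and $b$ otherwise, and observes $x_i$. It then returns a bit that is $\epsilon$-DP in $(x_i)$ for every fixed $(s_i)$.

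The sub-routine has *burn-in* $B_0\in\mathbb N$ and *resolution* $r(\cdot)$ if the following hold for all $n\ge B_0$, conditionally on any past.

- **(S)** If $\mu_a\le\mu_b$, it returns $0$ with probability at least $3/4$.
- **(C)** If $\mu_a-\mu_b\ge r(n)$, it returns $1$ with probability at least $3/4$.

We require that $r>0$ is nonincreasing on $(0,\infty)$ and that $n^{1-1/k}r(n)$ is nondecreasing.

**Algorithm 1 (Private and Robust Pivot Elimination).** Set $B_\ell=2^\ell B_0$, $L=\max\{0,\lfloor\log_2(T/(KB_0))\rfloor\}$ and $A_0=[K]$. Halt as soon as $T$ rounds have been played.

*Main loop.* For $\ell=0,\dots,L$, with $\lambda_\ell=L-\ell+1$:

1. Set $c_\ell=\mathtt{Select}_\ell(A_\ell)$.
2. Run $\mathtt{Duel}_{\ell,\lambda_\ell}(c_\ell,a)$ for each $a\in A_\ell\setminus\{c_\ell\}$.
3. Obtain $A_{\ell+1}$ from $A_\ell$ by deleting the arms against which $c_\ell$ won.

Play $c_L$ in any remaining rounds.

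*Procedure* $\mathtt{Select}_\ell(A)$. Set $S_1=A$. For $i=1,2,\dots$, while $S_i\ne\emptyset$:

1. Draw a pivot $p_i$ uniformly from $S_i$.
2. If $i=1$, or if $p_i$ wins $\mathtt{Duel}_{\ell,i}(p_i,c)$, set $c=p_i$.
3. Let $S_{i+1}$ consist of the arms $a\in S_i\setminus\{p_i\}$ that win $\mathtt{Duel}_{\ell,i}(a,p_i)$.

Return $c$.

*Procedure* $\mathtt{Duel}_{\ell,\lambda}(a,b)$. For $j=0,\dots,\ell$:

1. Call $\mathtt{PRC}_{B_j}(a,b)$ and $\mathtt{PRC}_{B_j}(b,a)$, each $24(\lambda+\ell-j)$ times.
2. If more than half of the first group return $1$, stop: $a$ wins.
3. Otherwise, if more than half of the second group return $1$, stop: $b$ wins.

If neither arm has won after level $\ell$, the duel is tied.

The random signs expose the two arms to the same outliers on average, even when the adversary adapts. Each reward enters only one call, so privacy costs do not accumulate. A duel repeats its cheap coarse comparisons most often, so larger mistakes are less likely. This lets us avoid a union bound over arms and rounds.

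**Theorem 3 (Reduction).** Given a PRC with burn-in $B_0$ and resolution $r$, Algorithm 1 is $\epsilon$-DP and has clean regret

$$O\left(T\,r(T/K)+\Delta_{\max}KB_0\log\Big(1+\frac{T}{KB_0}\Big)\right).$$

The algorithm uses neither $r$ nor $\Delta_{\max}$.

**Remark 2 (Comparison with existing literature).** Selecting a good arm and then eliminating against it follows [KKS13]. $\mathtt{Select}$ is a noisy form of Hoare's random-pivot selection; see [FHOPR17] for maximum selection from noisy comparisons. Lowering the confidence as the sample size approaches $T/K$ is the idea behind MOSS [AB09].

## 6 Upper Bounds

### 6.1 Finite Raw Moment Case

Here $G_{t,a}=G$ is fixed and unknown. We use the truncation $\phi_M(x)=x\mathbf 1\{|x|\le M\}$, as in [BCL13, WZTW23]. The best threshold depends on $G$, so we try all dyadic thresholds and penalize each by its empirical second moment, in the spirit of [MP09]. Only the maximum is privatized, and one Laplace variable suffices.

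**Algorithm 2 (PRC for the finite raw moment case).**

1. Set $\bar M=(\epsilon n)^{1/k}$ and $\mathcal M=\{1,2,4,\dots\}\cap[1,\bar M]$.
2. For $M\in\mathcal M$, compute
$$Z_M=\frac1n\sum_{i=1}^n\Big(2s_i\phi_M(x_i)-\frac{M^{k-1}}{n}\phi_M(x_i)^2\Big).$$
3. Draw $Y\sim\mathrm{Lap}(6\bar M/(n\epsilon))$. Return $1$ if and only if $\max_{M\in\mathcal M}\{Z_M-216M^{1-k}\}+Y>0$.

**Theorem 4 (Accuracy of the Comparison).** For inlier laws in $\mathcal P_k$, any $\alpha\le1/2$ and any $G$, Algorithm 2 is a PRC with burn-in $\lceil1/\epsilon\rceil$ and resolution $2^{k+10}r_G$.

**Theorem 5 (Performance Guarantees).** In the setting of Theorem 4, Algorithm 1 with Algorithm 2 is $\epsilon$-DP and has clean regret $O(T\,r_G(T/K))$. It uses neither $\alpha$ nor $G$. Hence, for $T\ge Kn_0$,

$$\mathcal R^{\rm raw}(\alpha,G)=\Theta\big(T\,r_G(T/K)\big),$$

with constants independent of $\alpha$ and $G$.

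**Remark 3.** Fix $K$, $\epsilon$ and $\alpha\in(0,1/2]$, and let $T$ grow. If $G$ has finite variance, the minimax regret is of order $\sqrt T$. If $V_G(M)\asymp M^{2-\gamma}$ for large $M$, as for a Pareto law of index $\gamma\in(0,2)$, it is of order $T^{(k+1-\gamma)/(2k-\gamma)}$. Every exponent between $1/2$ and $(k+1)/(2k)$ thus occurs. For $k=2$ and Cauchy outliers, the order is $T^{2/3}$.

### 6.2 Finite Central Moment Case

We now allow any adversary from Definition 2. The estimator of [WZTW23] first locates the mean with a private histogram and then truncates around it. When $\alpha>1/2$, the fullest bin may contain only outliers. Moreover, locating a mean under pure DP has a cost that grows with $D$ [KV18].

We avoid locating the means. A randomly shifted grid splits each reward into a bin index and a remainder. If the two means lie in different bins, the indices reveal their order. If they share a bin, the remainders reveal their difference.

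Let $\kappa=\max\{1-2\alpha,\,1-2\rho\}$. Then $\kappa>0$ exactly when $\alpha<\alpha^*(\eta)$, and $\kappa=1$ in the blind case. Set $\theta=1$ if $\rho\le\alpha$, and $\theta=0$ otherwise.

**Algorithm 3 (PRC for the finite central moment case).**

1. Set $M=\max\{200/\sqrt\kappa,\ q(n)^{-1/k}\}$, $\tau=(1-\theta\alpha)/2$ and
$$\omega=17\cdot64^k\big(M^{1-k}+Mq(n)+(\beta n)^{-1/2}\big).$$
2. After the $n$ rounds, draw $U$ uniformly from $[0,M)$. Write each real number as $x=U+MJ(x)+\phi(x)$, with $J(x)\in\mathbb Z$ and $\phi(x)\in[0,M)$.
3. For $j\in\mathbb Z$, let $h_j^\pm=\frac2n\sum_i\mathbf 1\{s_i=\pm1,\ J(x_i)=j\}$ and $d_j^\pm=h_j^\pm-\theta h_j^\mp$.
4. With $\bar s=\frac1n\sum_is_i$ and independent noises, compute
$$\Gamma^\pm=\sup_{j>j'}\min\{d_j^\pm,d_{j'}^\mp\}+\mathrm{Lap}\Big(\frac6{n\epsilon}\Big),\qquad \Lambda=\frac2n\sum_{i=1}^n(s_i-\bar s)\phi(x_i)+\mathrm{Lap}\Big(\frac{12M}{n\epsilon}\Big).$$
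5. If $\Gamma^+>\tau$, return $1$. Otherwise, if $\Gamma^->\tau$, return $0$. Otherwise return $\mathbf 1\{\Lambda>\beta\omega\}$.

The suprema can be computed from the at most $n$ occupied bins.

**Remark 4.** Modular reduction has been used in other private estimators, for example in [JKMW19, KLS21]. Here it bounds the sensitivity while preserving differences of nearby means, wherever those means lie.

**Theorem 6 (Accuracy of the Comparison).** Let $\alpha<\alpha^*(\eta)$ and let the inlier laws belong to $\mathcal P_k^c$. Against every adversary with leakage $\eta$, Algorithm 3 is a PRC with burn-in $\lceil10^6n_0/\kappa^2\rceil$ and resolution

$$r(n)=C\big((\beta n)^{-1/2}+q(n)^{1-1/k}\big),$$

where $C$ depends only on $k$ and a positive lower bound on $\kappa$.

**Theorem 7 (Performance Guarantees).** In the setting of Theorem 6, Algorithm 1 with Algorithm 3 is $\epsilon$-DP, does not use $D$, and has clean regret

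$$O\left(\sqrt{\frac{KT}{\beta}}+T\,q(T/K)^{1-1/k}+\Delta_{\max}Kn_0\log\Big(1+\frac{T}{Kn_0}\Big)\right).$$

The constant depends only on $k$ and a positive lower bound on $\kappa$.

Since $\Delta_{\max}\le2D$, this matches (1). For $\eta=0$, the match is uniform over all $\alpha\in[0,1)$.

The theorem also identifies $\alpha^*(\eta)$ as the breakdown point. Below it, the regret per round as $T\to\infty$ is of order $\rho^{1-1/k}$, whatever $D$ is. At or above it, the regret per round is of order $D$.

## 7 Conclusion

The linear regret of private and robust bandits is due entirely to the dependence of the outliers on the action. Without that dependence, any contamination level below one permits sublinear regret, and we have determined the optimal rate.

Our constants are not optimized, and for $\eta>0$ we have not determined their sharp behavior as $\alpha$ approaches the breakdown point. Algorithm 3 also uses $\alpha$ and $\eta$, and we leave open whether the same bound can be attained without them.

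## References

- [AB09] Audibert, Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
- [AB22] Azize, Basu. When privacy meets partial information: a refined analysis of differentially private bandits. NeurIPS 2022.
- [AMBM24] Agrawal, Mathieu, Basu, Maillard. CRIMED: lower and upper bounds on regret for bandits with unbounded stochastic corruption. arXiv:2309.16563.
- [BCL13] Bubeck, Cesa-Bianchi, Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.
- [BMM22] Basu, Maillard, Mathieu. Bandits corrupted by nature. arXiv:2203.03186.
- [CZWT26] Chen, Zhao, Wu, Tan. Best-of-both-worlds bandits under global differential privacy. arXiv:2612.34531.
- [DGKPX26] Diakonikolas, Gao, Kane, Pensia, Xie. Robust regression with adaptive contamination in response. arXiv:2604.04228.
- [DJW18] Duchi, Jordan, Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
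- [dNS21] d'Orsi, Novikov, Steurer. Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
- [DR14] Dwork, Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [FHOPR17] Falahatgar, Hao, Orlitsky, Pichapati, Ravindrakumar. Maxing and ranking with few assumptions. NeurIPS 2017.
- [GKT19] Gupta, Koren, Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT 2019.
- [GTMK17] Greenewald, Tewari, Murphy, Klasnja. Action centered contextual bandits. NeurIPS 2017.
- [JKMW19] Joseph, Kulkarni, Mao, Wu. Locally private Gaussian estimation. NeurIPS 2019.
- [KKS13] Karnin, Koren, Somekh. Almost optimal exploration in multi-armed bandits. ICML 2013.
- [KLS21] Kairouz, Liu, Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. ICML 2021.
- [KPK19] Kapoor, Patel, Kar. Corruption-tolerant bandit learning. Machine Learning, 2019.
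- [KV18] Karwa, Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.
- [KWS18] Krishnamurthy, Wu, Syrgkanis. Semiparametric contextual bandits. ICML 2018.
- [LMP18] Lykouris, Mirrokni, Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC 2018.
- [LS20] Lattimore, Szepesvári. *Bandit Algorithms*. 2020.
- [MP09] Maurer, Pontil. Empirical Bernstein bounds and sample variance penalization. COLT 2009.
- [NT20] Niss, Tewari. What you see may not be what you get: UCB bandit algorithms robust to ε-contamination. arXiv:1910.05625.
- [SBRJ19] Suggala, Bhatia, Ravikumar, Jain. Adaptive hard thresholding for near-optimal consistent robust regression. COLT 2019.
- [SS19] Sajed, Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. ICML 2019.
- [TWZW22] Tao, Wu, Zhao, Wang. Optimal rates of (locally) differentially private heavy-tailed multi-armed bandits. AISTATS 2022.
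- [WZTW23] Wu, Zhou, Tao, Wang. On private and robust bandits. arXiv:2302.02526.

## Appendix A: Useful Lemmas

We use the following standard facts.

- Adding $\mathrm{Lap}(\sigma/\epsilon)$ to a statistic of sensitivity $\sigma$ is $\epsilon$-DP. Privacy budgets add under composition and are preserved by post-processing [DR14].
- KL divergence is jointly convex, and $\mathrm{KL}(Q\|Q')\le\chi^2(Q\|Q')=\int(dQ-dQ')^2/dQ'$.
- For every event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. This is the Bretagnolle–Huber inequality [LS20, Theorem 14.2].

Let $N_i$ be the number of pulls of arm $i$. The privacy part of the next lemma is a version of a bound in [AB22]. We include a short proof.

**Lemma 1.** Consider two time-invariant instances whose observed laws agree except at arm $i$, where they are $Q$ and $Q'$. Let $\mathbb P,\mathbb P'$ be the corresponding laws of the action sequence of an $\epsilon$-DP algorithm. Then

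$$\mathrm{KL}(\mathbb P\|\mathbb P')\le I(Q,Q')\,\mathbb E_{\mathbb P}N_i,\qquad I(Q,Q'):=\min\{\mathrm{KL}(Q\|Q'),\ 2\epsilon\,\mathrm{TV}(Q,Q')\}.$$

*Proof.* The first bound follows from the divergence decomposition [LS20, Lemma 15.1] and data processing.

For the second, write $\mathbb P(\mathbf a)=\int\pi(\mathbf a\mid\mathbf x)\prod_tQ_{a_t}(dx_t)$, where $Q_a$ is the observed law of arm $a$. Integrating out all coordinates but one leaves a function $f\ge0$ with $\sup f\le e^\epsilon\inf f$. Since $e^\epsilon-1\le2\epsilon$,

$$Qf\le Q'f+\mathrm{TV}(Q,Q')(\sup f-\inf f)\le e^{2\epsilon \mathrm{TV}(Q,Q')}\,Q'f.$$

Replace $Q$ by $Q'$ in the $N_i(\mathbf a)$ relevant coordinates, one at a time. This gives $\mathbb P(\mathbf a)\le e^{2\epsilon\mathrm{TV}(Q,Q')N_i(\mathbf a)}\mathbb P'(\mathbf a)$. Take logarithms and expectations. ∎

**Lemma 2.** Let $P_-,P_0,P_+$ have means $\mu-\Delta,\mu,\mu+\Delta$, with $\Delta>0$. Pair them with outlier laws $G_-,G_0,G_+$, and put $Q_\pm=\beta P_\pm+\alpha G_\pm$. Suppose $I(Q_-,Q_+)\le1/m$. Then every $\epsilon$-DP algorithm has regret

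$$\Omega\big(\Delta Km\log(1+T/(Km))\big)$$

on some instance built from these three pairs. For $m=T/K$, this is $\Omega(\Delta T)$.

*Proof.* Let $R$ be the largest regret over such instances. In instance $\nu$, give arm 1 the pair $(P_0,G_0)$ and all other arms $(P_-,G_-)$. Some arm $i\ne1$ has $\mathbb E_\nu N_i\le R/(\Delta(K-1))$. Obtain $\nu'$ by giving that arm $(P_+,G_+)$.

Put $y=R/(\Delta(K-1)m)$. By Bretagnolle–Huber and Lemma 1,

$$2R\ge\frac{\Delta T}2\big(\mathbb P_\nu(N_1\le T/2)+\mathbb P_{\nu'}(N_1>T/2)\big)\ge\frac{\Delta T}4e^{-y}.$$

Thus $e^{2y}-1\ge ye^y\ge T/(8Km)$, which gives $y\ge\frac1{16}\log(1+T/(Km))$. ∎

## Appendix B: Proofs of Section 4

Put $n=T/K$. Unless specified otherwise, $P_0=(P_-+P_+)/2$ and $G_0=(G_-+G_+)/2$. A law with raw $k$-th moment at most $2^{-k}$ belongs to both $\mathcal P_k$ and $\mathcal P_k^c$.

**Proof of Theorem 1.** In Steps 1 and 2 we assume the conditions of (a), so that $n\ge n_0$ and $\rho<1$.

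*Step 1: sampling noise.* Let $d=\frac15(\beta n)^{-1/2}\le\frac15$. Let $P_\pm$ put mass $\frac12\pm d$ at $\frac12$ and the rest at $0$. For any common outlier law, convexity gives

$$\mathrm{KL}(Q_-\|Q_+)\le\beta\chi^2(P_-\|P_+)=\frac{4\beta d^2}{1/4-d^2}\le\frac1n.$$

Lemma 2 yields $\Omega(\sqrt{KT/\beta})$.

*Step 2: a rare large reward.* For $p\in(0,\frac12]$, set $M=p^{-1/k}/2$, $P_-=\delta_0$ and $P_+=(1-p)\delta_0+p\delta_M$. The raw moments are at most $2^{-k}$, and $\Delta=p^{1-1/k}/4$. Lemma 2 gives $\Omega(Tp^{1-1/k})$ whenever $I(Q_-,Q_+)\le1/n$.

We check this condition for half of each nonzero summand of $q(n)$. Each such value is at most $1/2$.

- Let $p=1/(2\beta\epsilon n)$. For any common outlier law, $2\epsilon\mathrm{TV}(Q_-,Q_+)=2\epsilon\beta p=1/n$.
- Let $p=\sqrt{\alpha/n}/(2\beta)$, and take the common law $G=(\delta_0+\delta_M)/2$. Both atoms of $Q_+$ have mass at least $\alpha/2$, so $\chi^2(Q_-\|Q_+)\le4\beta^2p^2/\alpha=1/n$.
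- Let $p=\rho/2$. Take $G_-=(\delta_0+\delta_M)/2$ and $G_+=G_-+\frac\eta2(\delta_0-\delta_M)$. The outlier laws are within total variation $\eta$ of one another, and $Q_-=Q_+$.

The largest of these bounds is $\Omega(Tq(n)^{1-1/k})$.

*Step 3: the range of the means.* This step holds for all $T$ and $\alpha$. Take $P_\pm=\delta_{\pm D}$, $P_0=\delta_0$ and the common law $G=(\delta_{-D}+\delta_D)/2$. Since $n_0\le\alpha/\beta^2+2/(\beta\epsilon)$,

$$I(Q_-,Q_+)\le\min\{4\beta^2/\alpha,\ 2\epsilon\beta\}\le8/n_0.$$

Lemma 2 with $m=n_0/8$ gives the last term of (1), which completes (a). When $T\le Kn_0$, the same bound is $\Omega(DT)$.

*Step 4: breakdown.* Let $\alpha\ge\alpha^*(\eta)$ and $w=\beta/\alpha$. Then $w\le1$ and $w/2\le\eta$. Put $G_\pm=(1-w)\delta_0+w\delta_{\mp D}$.

In instance $\nu_\pm$, give arm 1 the pair $(\delta_0,G_0)$ and every other arm $(\delta_{\pm D},G_\pm)$. Both instances are admissible, because $\mathrm{TV}(G_0,G_\pm)=w/2$. In both, each arm other than arm 1 has observed law

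$$\beta\delta_D+\beta\delta_{-D}+(\alpha-\beta)\delta_0.$$

The instances are therefore indistinguishable. Their regrets are $D\,\mathbb EN_1$ and $D(T-\mathbb EN_1)$, so one of them is at least $DT/2$. The upper bound $2DT$ is trivial. ∎

**Proof of Theorem 2.** Write $r=r_G(n)$. Taking $M=1$ in the infimum shows that $r\le4$. Now choose $M$ with $M^{1-k}=r/4$, and put $V=V_G(M)$. By the definition of $r$, at least one of

$$\frac{M}{\epsilon n},\qquad \frac1{\sqrt n},\qquad \sqrt{\frac{\alpha V}{n}}$$

is at least $r/4$.

If the first is, then $M^k\ge\epsilon n$, so $r\le4(\epsilon n)^{-(1-1/k)}$. The first construction in Step 2 above then suffices. If the second is, Step 1 suffices. Both constructions work with any common $G$.

In the remaining case, $\alpha V\ge nr^2/16>1$. Set $t=r/(16V)$. Let $P_\pm$ be the measure

$$t\max\{\pm x,0\}\,\mathbf 1\{|x|\le M\}\,G(dx),$$

completed to a probability law by an atom at $0$. By Cauchy–Schwarz, its mass away from $0$ is at most $t\sqrt V\le1/2$. Its raw $k$-th moment is at most $tM^{k-1}V=1/4$. The means of $P_+$ and $P_-$ differ by $tV=r/16$.

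Away from $0$, we have $Q_+\ge\alpha G$ and $d(Q_+-Q_-)=\beta tx\mathbf 1\{|x|\le M\}\,dG$. At $0$, the law $Q_+$ has mass at least $\beta/2$, and the two masses differ by at most $\beta t\sqrt V$. Using $\alpha\le1/2$,

$$\chi^2(Q_-\|Q_+)\le\frac{t^2V}{\alpha}+2t^2V\le\frac{2t^2V}{\alpha}=\frac{r^2}{128\,\alpha V}\le\frac1n.$$

Lemma 2 gives $\Omega(Tr)$. ∎

## Appendix C: Proofs of Section 5

Gaps are nonnegative, so we may bound the regret of a run that completes all phases even if it passes round $T$. After round $T$, let the adversary use $\delta_0$ for every arm.

Put $r_\ell=r(B_\ell)$ and $e_\ell=2r_\ell+4^{-\ell}\Delta_{\max}$. Definition 5 implies

$$r_\ell\le r_j\le2^{(1-1/k)(\ell-j)}r_\ell\quad(j\le\ell),\qquad e_\ell\le4e_{\ell+1}.\tag{2}$$

Define the *slip* $\xi$ of $\mathtt{Duel}_{\ell,\lambda}(a,b)$ to be $|\mu_a-\mu_b|$ in two cases: the strictly worse arm wins, or the duel is tied and $|\mu_a-\mu_b|\ge r_\ell$. Otherwise $\xi=0$. For either ordering $(u,v)$ of the two arms,

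$$u\text{ wins}\ \Rightarrow\ \Delta_u\le\Delta_v+\xi,\qquad\quad u\text{ does not win}\ \Rightarrow\ \Delta_v\le\Delta_u+r_\ell+\xi.\tag{3}$$

**Lemma 3.** For an integer $\lambda\ge1$, conditionally on any past, $\mathtt{Duel}_{\ell,\lambda}$ has the following properties.

1. It lasts at most $192\lambda B_\ell$ rounds.
2. An arm whose mean is at most that of its opponent wins with probability at most $4^{-\lambda}$.
3. $\mathbb E\xi\le4^{-\lambda}e_\ell$.

*Proof.* The length is at most $\sum_{j\le\ell}48(\lambda+\ell-j)2^{j-\ell}B_\ell\le192\lambda B_\ell$.

Say that a group of calls *errs* if more than half return $1$ under the hypothesis of (S), or at most half return $1$ under the hypothesis of (C). By Azuma–Hoeffding, a group of $m$ calls errs with probability at most $e^{-m/8}$. The probability of an error at some level up to $j$ is therefore at most

$$2\sum_{i\le j}e^{-3(\lambda+\ell-i)}\le4^{-(\lambda+\ell-j)}.$$

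Taking $j=\ell$ proves the second claim. It also proves the third when $\Delta:=|\mu_a-\mu_b|<r_\ell$.

If $\Delta\ge r_\ell$, let $j$ be the least index with $r_j\le\Delta$. The better arm wins unless an error occurs by level $j$, so $\mathbb E\xi\le4^{-\lambda}4^{-(\ell-j)}\Delta$. If $j=0$, use $\Delta\le\Delta_{\max}$. If $j\ge1$, use $\Delta<r_{j-1}\le2^{\ell-j+1}r_\ell$. ∎

**Lemma 4.** Let $W(A)=\sum_{a\in A}\Delta_a$. Conditionally on any past, $\mathtt{Select}_\ell(A)$ incurs expected regret $O(B_\ell W(A))$, and its output $c$ satisfies

$$\mathbb E\Delta_c\le\min_{a\in A}\Delta_a+2e_\ell.$$

*Proof.* *Quality of the output.* Fix a best arm $a^*$ of $A$, and let $i$ be the last iteration with $a^*\in S_i$. Either $p_i=a^*$, or $a^*$ fails to win against $p_i$. In the same iteration, either $c$ becomes $p_i$, or $p_i$ fails to win against $c$. Afterwards, $c$ is replaced only by arms that win against it. By (3), the output satisfies

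$$\Delta_c\le\Delta_{a^*}+2r_\ell+\Xi,$$

where $\Xi$ sums the slips of all duels in line 2 and of the duels in line 3 with $a=a^*$. Each iteration has at most two such duels. Hence $\mathbb E\Xi\le2\sum_{i\ge1}4^{-i}e_\ell\le e_\ell$, which proves the bound on $\mathbb E\Delta_c$.

*Regret.* Given the past up to the start of iteration $i$, Lemma 3 shows that an arm $a\in S_i$ enters $S_{i+1}$ with probability at most

$$\frac14+\frac{|\{p\in S_i:\Delta_p>\Delta_a\}|}{|S_i|}.$$

Sum this bound with weights $w_a=1$, or with weights $w_a=\Delta_a$. In either case, an unordered pair $\{a,p\}$ contributes at most $\min\{w_a,w_p\}\le(w_a+w_p)/2$ to the numerators. Thus both $|S_i|$ and $W(S_i)$ contract by a factor $3/4$ per iteration in conditional expectation.

Since $p_i$ is uniform on $S_i$,

$$\mathbb E\big[|S_i|\Delta_{p_i}\big]=\mathbb EW(S_i)\le(3/4)^{i-1}W(A),$$

where terms for iterations that do not occur are zero. For $j<i$, condition on the end of iteration $j$ and use $|S_{j+1}|\le|S_j|$ to obtain

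$$\mathbb E\big[|S_i|\Delta_{p_j}\big]\le(3/4)^{i-j-1}\,\mathbb E\big[|S_j|\Delta_{p_j}\big]\le(3/4)^{i-2}W(A).$$

The arm $c$ is always one of the pivots drawn so far. The regret of iteration $i$ is therefore at most

$$192\,iB_\ell\Big(W(S_i)+|S_i|\sum_{j\le i}\Delta_{p_j}\Big).$$

Its expectation is $O(i^2(3/4)^iB_\ell W(A))$, which is summable over $i$. ∎

**Proof of Theorem 3.** *Privacy.* Fix two reward sequences that differ at round $t$. The transcript before the call containing round $t$ has the same law under both. The actions within that call depend only on its signs, and its output bit is $\epsilon$-DP. Everything later depends on $x_t$ only through that bit. If round $t$ belongs to no completed call, $x_t$ is never used. The algorithm is therefore $\epsilon$-DP.

*Regret.* If $T<KB_0$, the trivial bound $T\Delta_{\max}$ suffices. Otherwise $KB_L\le T<2KB_L$.

Let $g_\ell=\min_{a\in A_\ell}\Delta_a$, so that $g_0=0$. Fix a best arm of $A_\ell$. If it is deleted in phase $\ell$, then $c_\ell$ won against it, and $c_\ell$ remains active. By (3), $g_{\ell+1}-g_\ell$ is at most the slip of that duel. Lemma 3 and (2) give, for all $\ell$,

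$$\mathbb Eg_\ell\le\sum_{j=0}^L4^{-(L-j+1)}\big(2^{L-j+1}r_L+4^{-j}\Delta_{\max}\big)\le r_L+2^{-L}\Delta_{\max}=:\bar g.$$

By Lemma 4, $\mathbb E\Delta_{c_\ell}\le\bar g+2e_\ell$. An arm of $A_{\ell+1}$ is either $c_\ell$ or an arm against which $c_\ell$ did not win. So (3) and Lemma 3 give

$$\mathbb E\big[\Delta_a\mathbf 1\{a\in A_{\ell+1}\}\big]\le\bar g+3e_\ell.$$

Together with (2) and $W(A_0)\le Ke_0$, this yields $\mathbb EW(A_\ell)\le K(\bar g+12e_\ell)$ for all $\ell\le L$.

The elimination duels of phase $\ell$ have regret at most $192\lambda_\ell B_\ell(W(A_\ell)+K\Delta_{c_\ell})$. Adding the cost from Lemma 4, the phase has expected regret $O(\lambda_\ell KB_\ell(\bar g+e_\ell))$. By (2),

$$\sum_\ell\lambda_\ell B_\ell\le4B_L,\qquad \sum_\ell\lambda_\ell B_\ell r_\ell\le B_Lr_L\sum_{i\ge0}(i+1)2^{-i/k},\qquad \sum_\ell\lambda_\ell B_\ell4^{-\ell}\le2(L+1)B_0.$$

The remaining rounds cost at most $T(\bar g+2e_L)$ in expectation. The total is $O(Tr_L+(L+1)KB_0\Delta_{\max})$. Finally, $r_L\le2r(T/K)$ and $L+1=O(\log(1+T/(KB_0)))$. ∎

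## Appendix D: Proofs of Section 6.1

**Proof of Theorem 4.** The function $r_G$ is nonincreasing. Substituting $M=n^{1/k}w$ gives

$$n^{1-1/k}r_G(n)=\inf_{w>0}\Big\{w^{1-k}+\frac w\epsilon+n^{1/2-1/k}\sqrt{1+\alpha V_G(n^{1/k}w)}\Big\}.\tag{4}$$

The right side is nondecreasing in $n$ and is at least $\epsilon^{-(1-1/k)}$.

*Privacy.* For $M\in\mathcal M$ we have $M^k/n\le\epsilon\le1$. Each summand of $Z_M$ is therefore at most $3|\phi_M(x_i)|\le3\bar M$ in absolute value. The maximum in line 3 has sensitivity at most $6\bar M/n$, so the output is $\epsilon$-DP.

*Concentration.* The pairs $(s_i,x_i)$ are i.i.d. Put

$$\Delta=\mu_a-\mu_b,\qquad v_M=\mathbb E\phi_M(x_1)^2\le1+\alpha V_G(M),\qquad z_M=\frac{v_MM^{2k-2}}n.$$

The outlier law cancels from $\mathbb E[2s_1\phi_M(x_1)]=\beta(P_a\phi_M-P_b\phi_M)$. Truncation moves each inlier mean by at most $M^{1-k}$. Hence

$$\big|\mathbb EZ_M-\beta\Delta+z_MM^{1-k}\big|\le2M^{1-k},\qquad \mathrm{Var}\,Z_M\le\frac{9v_M}n=9z_MM^{2-2k}.$$

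By Chebyshev's inequality,

$$\mathbb P\big(|Z_M-\mathbb EZ_M|>(200+z_M)M^{1-k}\big)\le\frac{9z_M}{(200+z_M)^2}\le\min\Big\{\frac{9z_M}{200^2},\frac9{z_M}\Big\}.$$

Since $v_M$ is nondecreasing, $z_{2M}\ge4z_M$. The terms with $z_M\le200$ therefore sum to at most $0.06$, and so do the terms with $z_M>200$. The scale of $Y$ is $6\bar M^{1-k}$, so $\mathbb P(|Y|>14\bar M^{1-k})<0.1$. With probability at least $3/4$, every $M\in\mathcal M$ thus satisfies

$$\beta\Delta-(432+2z_M)M^{1-k}\ \le\ Z_M-216M^{1-k}+Y\ \le\ \beta\Delta.\tag{5}$$

The right inequality proves (S).

*Property (C).* Put $\bar r=2r_G(n)$. If $\bar r>1$, the claimed resolution exceeds the largest possible gap $2$, and there is nothing to prove.

Otherwise, choose $M_1$ at which all three terms defining $r_G(n)$ are at most $\bar r$. Let $M_2=\bar r^{-1/(k-1)}$, so that $1\le M_2\le M_1$. Since $M_2/(\epsilon n)\le\bar r=M_2^{1-k}$, we also have $M_2\le\bar M$.

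Take $M\in\mathcal M\cap(M_2/2,M_2]$. Then $M^{1-k}\le2^{k-1}\bar r$. Moreover $v_M\le1+\alpha V_G(M_1)\le n\bar r^2$, so $z_M\le1$. For $\Delta\ge2^{k+10}r_G(n)$, the left side of (5) is at least $\Delta/2-434\cdot2^kr_G(n)>0$. ∎

**Proof of Theorem 5.** Apply Theorem 3 with $B_0=\lceil1/\epsilon\rceil$ and $\Delta_{\max}\le2$. Since $\log(1+z)\le kz^{1/k}$, its second term is $O((K/\epsilon)^{1-1/k}T^{1/k})$. By the lower bound following (4), this is $O(Tr_G(T/K))$. Theorem 2 supplies the matching lower bound. ∎

## Appendix E: Proofs of Section 6.2

**Proof of Theorem 6.** *Privacy.* Fix $U$ and the signs. Changing one reward changes each $d_j^\pm$, and hence each supremum, by at most $2/n$. It changes the noiseless part of $\Lambda$ by at most $4M/n$. Each of $\Gamma^+,\Gamma^-,\Lambda$ is therefore $\epsilon/3$-DP.

**Step 1: the grid.** Put $u=M/64$. Except with probability $1/16$, both $\mu_a$ and $\mu_b$ are at distance at least $u$ from $U+M\mathbb Z$. Fix such a $U$. It is independent of the data, so conditioning on it does not change their law.

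Let $j_a=J(\mu_a)$ and $j_b=J(\mu_b)$. The inlier variances are at most $1$, so Chebyshev's inequality gives

$$P_a(J\ne j_a)\le u^{-2}\le\kappa/8,\qquad P_b(J\ne j_b)\le\kappa/8.\tag{6}$$

**Step 2: the bin indices.** Index the rounds of the call by $i=1,\dots,n$. Let $\bar G_a=\frac1n\sum_iG_{i,a}$, and define $\bar G_b$ in the same way. These laws are random, but they always satisfy $\mathrm{TV}(\bar G_a,\bar G_b)\le\eta$. Put

$$\bar h_j^+=(\beta P_a+\alpha\bar G_a)(J=j),\qquad \bar h_j^-=(\beta P_b+\alpha\bar G_b)(J=j).$$

Define $\bar d_j^\pm$ and $\bar\Gamma^\pm$ from $\bar h$ as in Algorithm 3, without noise.

Each round contributes a vector of Euclidean norm $2/n$ to $(h^+,h^-)$. The vector $(\bar h^+,\bar h^-)$ is the sum of the conditional means of these contributions. Orthogonality of martingale increments gives

$$\mathbb E\sum_j\big[(h_j^+-\bar h_j^+)^2+(h_j^--\bar h_j^-)^2\big]\le\frac4n.$$

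For $n\ge10^6n_0/\kappa^2$, it follows that

$$\mathbb E|\Gamma^\pm-\bar\Gamma^\pm|\le\frac3{\sqrt n}+\frac6{n\epsilon}\le\frac{\beta\kappa}{128}.$$

By Markov's inequality, except with probability $1/16$,

$$|\Gamma^+-\bar\Gamma^+|<\beta\kappa/4\quad\text{and}\quad|\Gamma^--\bar\Gamma^-|<\beta\kappa/4.\tag{7}$$

We next claim that

$$\bar d_j^+\le\tau-\beta\kappa/4\ \text{ for }j\ne j_a,\qquad \bar d_{j_a}^+\ge\tau+\beta\kappa/4\ \text{ if }j_a\ne j_b.\tag{8}$$

There are two cases.

- If $\theta=1$, then $\rho=(1-\kappa)/2$ and $\tau=\beta/2$. The outliers contribute at most $\alpha\eta=\beta\rho$ to $\bar d_j^+$ in absolute value. By (6), the first quantity in (8) is at most $\beta(\kappa/8+\rho)$, and the second is at least $\beta(1-\kappa/4-\rho)$.
- If $\theta=0$, then $\alpha=(1-\kappa)/2$ and $\tau=1/2$. By (6), the first quantity is at most $\kappa/8+\alpha$, and the second is at least $\beta-\kappa/8$.

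Both cases give (8). The same statement holds for $\bar d^-$ with $a$ and $b$ exchanged.

If $j_a>j_b$, the pair $(j,j')=(j_a,j_b)$ shows that $\bar\Gamma^+\ge\tau+\beta\kappa/4$. If $j_a\le j_b$, every pair $j>j'$ has $j\ne j_a$ or $j'\ne j_b$, so $\bar\Gamma^+\le\tau-\beta\kappa/4$. Thus, on the event (7), $\Gamma^+>\tau$ holds exactly when $j_a>j_b$. By symmetry, $\Gamma^->\tau$ holds exactly when $j_b>j_a$.

On this event the algorithm returns $\mathbf 1\{\mu_a>\mu_b\}$ if $j_a\ne j_b$, and it uses $\Lambda$ if $j_a=j_b$.

**Step 3: the remainders.** Suppose $j_a=j_b$. Then $\Delta:=\mu_a-\mu_b=\phi(\mu_a)-\phi(\mu_b)$.

Let $P$ be either inlier law and $\mu$ its mean. If $|x-\mu|<u$, then $\phi(x)-\phi(\mu)=x-\mu$. Otherwise $|\phi(x)-\phi(\mu)|\le M\le64|x-\mu|$. Consequently,

$$|P\phi-\phi(\mu)|\le65\,\mathbb E_P\big[|X-\mu|\mathbf 1\{|X-\mu|\ge u\}\big]\le65u^{1-k},\qquad P\big[(\phi-\phi(\mu))^2\big]\le64^2.$$

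Put $\psi=\phi-\phi(\mu_b)$. Its absolute value and its oscillation are both at most $M$. Write $\mathbb E_i$ for expectation given the past and the adversary's choice for round $i$. Then

$$\big|\mathbb E_i[2s_i\psi(x_i)]-\beta\Delta\big|\le\beta(130u^{1-k}+\rho M),\qquad \mathbb E_i\psi(x_i)^2\le v:=2\beta(64^2+\Delta^2)+\alpha M^2.$$

Because $\sum_i(s_i-\bar s)=0$, the noiseless part of $\Lambda$ equals

$$\frac2n\sum_is_i\psi(x_i)\ -\ 2\bar s\cdot\frac1n\sum_i\psi(x_i).$$

The martingale part of the first term has expected absolute value at most $2\sqrt{v/n}$. The second term obeys the same bound, by Cauchy–Schwarz and $\mathbb E\bar s^2=1/n$. Therefore

$$\mathbb E\Big|\frac\Lambda\beta-\Delta\Big|\le130u^{1-k}+\rho M+\frac4\beta\sqrt{\frac vn}+\frac{12M}{\beta\epsilon n}\le\frac{6|\Delta|}{\sqrt{\beta n}}+\frac\omega8\le\frac{|\Delta|}{16}+\frac\omega8.$$

By Markov's inequality, except with probability $1/8$,

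$$|\Lambda/\beta-\Delta|\le|\Delta|/2+\omega.$$

On this event, $\Delta\le0$ implies $\Lambda\le\beta\omega$, and $\Delta\ge5\omega$ implies $\Lambda>\beta\omega$.

**Step 4: the resolution.** The three failure probabilities sum to $1/4$. So (S) holds, and (C) holds for all gaps of at least $5\omega$.

For $n\ge n_0$ we have $q(n)\le3$. The choice of $M$ then gives

$$M^{1-k}\le q(n)^{1-1/k},\qquad Mq(n)\le(1+400/\sqrt\kappa)\,q(n)^{1-1/k}.$$

Hence $5\omega\le r(n)$ for a suitable $C$. Finally, $q(n)$ is nonincreasing, $nq(n)$ is nondecreasing and $k\ge2$. So $r$ has both monotonicity properties in Definition 5. ∎

**Proof of Theorem 7.** Apply Theorem 3 to the PRC of Theorem 6, whose burn-in satisfies $n_0\le B_0=O(n_0/\kappa^2)$. Neither Algorithm 1 nor Algorithm 3 refers to $D$. ∎
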